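# Swapping the Update Order: An Elementary Proof that Gram Transport Preserves the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

FB-LoRA samples low-rank adapters with a Langevin diffusion in which each factor is preconditioned by the other. Its main theorem states that this diffusion is reversible, has the posterior as its only invariant law, and dissipates relative entropy. The first two conclusions are usually drawn from the analytic theory of diffusion semigroups and their transition densities. We prove the whole theorem, under its original hypotheses, using Itô calculus, Lipschitz stochastic differential equations, and Girsanov's theorem for bounded drifts. Once the drift is removed, reversing time only exchanges the order in which the two factors are updated, which gives reversibility. One auxiliary Lipschitz equation makes paths from any two starting points end at the same place, which gives uniqueness.

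## 1 Introduction

A posterior sampler should leave its target invariant and have no other equilibrium. For Langevin dynamics with state-dependent noise, the customary check is an integration by parts against test functions (Ma et al., 2015). That calculation concerns a differential operator, and transferring it to the process takes a further argument (Lee, 2026).

The main theorem of the FB-LoRA paper (Anonymous, 2027, Theorem 1) is proved in this way. Its Appendix A.2 checks that the generator is symmetric on test functions and then invokes two implications without proof. First, this symmetry and nonexplosion make the semigroup symmetric. Second, ellipticity gives positive transition densities. These implications hold the difficulty of the theorem.

We give a proof that needs neither. It has three parts:

- **Reversal by exchanging updates.** Without drift, the scheme that updates $A$ and then $B$, read backward, is the scheme that updates $B$ and then $A$. Both have the same limit.
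- **A symmetric path weight.** Restoring the drift multiplies the path measure by a weight that is unchanged by time reversal.
- **Uniqueness by matching endpoints.** The gap between two coupled paths, divided by the remaining time, solves a Lipschitz equation. The gap therefore closes at the terminal time.

## 2 Related Work

**Reversible diffusions.** Kent (1978) studies reversibility through transition densities. Qian et al. (2002) treat smooth coefficients using elliptic boundary problems and the Hille–Yosida theorem. Lee et al. (2022) cover rough coefficients by constructing a semigroup, proving its regularity, and identifying the associated process with the stochastic equation. For constant mobility, there is a classical shortcut: Girsanov's formula reduces reversibility to that of Brownian motion (see Royer, 2007). We borrow this reduction and prove the needed symmetry for the multiplicative noise of Gram transport.

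**Opposite-block preconditioning.** Zhang & Sutton (2014) use Hamiltonian Monte Carlo with a mass matrix whose blocks depend on the opposite variables, and obtain a reversible integrator by alternating between blocks. This is the closest precedent we know for our alternating scheme. Here the scheme serves only to prove a symmetry of the continuous process.

**Coupling by change of measure.** Steering one path onto another and removing the steering by Girsanov's theorem is the method of Arnaudon et al. (2006). Wang (2011) extends it to multiplicative noise with a feedback coefficient that blows up at the terminal time, and uses entropy and stopping-time estimates to show that the paths meet. Our coupling is a version of Wang's. Solving for the rescaled gap makes those estimates unnecessary. The passage from equivalent transition laws to uniqueness goes back to Doob (1948).

## 3 Method: Reversal and Coupling without Drift

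### 3.1 SETTING AND MAIN THEOREM

Let $\theta\in\mathbb R^d$ collect the factors $A_\ell\in\mathbb R^{r_\ell\times n_\ell}$ and $B_\ell\in\mathbb R^{m_\ell\times r_\ell}$ of finitely many layers. Fix $\beta,\lambda,\varepsilon,c>0$ and an empirical risk $\widehat R:\mathbb R^d\to[0,1]$. The posterior is the probability density

$$\pi\propto e^{-U},\qquad U(\theta)=\beta\widehat R(\theta)+\tfrac\lambda2|\theta|^2 .$$

The mobility $M(\theta)$ acts on each layer separately by

$$M[H_A,H_B]=\big(f(B^\top B)H_A,\;H_Bf(AA^\top)\big),\qquad f(s)=\varepsilon+\frac{s}{1+s/c}.$$

With $S=\sqrt2\,M^{1/2}$ and a standard Brownian motion $W$ in $\mathbb R^d$, Gram transport is the diffusion

$$d\theta_t=-M(\theta_t)\nabla U(\theta_t)\,dt+S(\theta_t)\,dW_t. \tag{1}$$

Call a density $q_t$ of $\theta_t$ *regular* if it meets the conditions in Appendix A.2 of the source paper. These require that it be positive and $C^{1,2}$, that its relative entropy and relative Fisher information be finite, that the entropy can be differentiated under the integral, and that boundary terms vanish under spatial cutoffs.

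**Theorem 1 (Posterior preservation; Anonymous, 2027).** *Suppose that $\widehat R\in C^2$ and that (1) does not explode. Then $\operatorname{div}M=0$, the diffusion is reversible with respect to $\pi$, and $\pi$ is its only invariant probability measure. Every regular density satisfies*

$$\partial_tq_t=\nabla\cdot\big(q_tM\nabla\log(q_t/\pi)\big),\qquad \frac d{dt}\mathrm{KL}(q_t\|\pi)=-\mathbb E_{q_t}\|\nabla\log(q_t/\pi)\|_M^2, \tag{2}$$

*where $\|v\|_M^2=v^\top Mv$.*

Write $\theta=(a,b)$, where $a$ collects all the $A_\ell$ and $b$ all the $B_\ell$. The proof rests on the block form

$$S(a,b)=\operatorname{diag}\big(S_1(b),S_2(a)\big). \tag{3}$$

The matrix $S$ is symmetric and globally Lipschitz, and both $S$ and $S^{-1}$ are bounded (Appendix A.1).

### 3.2 THE DRIFTLESS PROCESS

Fix $T>0$. Let $\mathbb Q_x$ be the law on $C([0,T],\mathbb R^d)$ of

$$dX_t=S(X_t)\,dW_t,\qquad X_0=x. \tag{4}$$

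**Proposition 1 (Time reversal).** *The measure $\mathbb Q=\int\mathbb Q_x\,dx$ is invariant under $(\omega_t)\mapsto(\omega_{T-t})$.*

By (3), updating one block adds a centered Gaussian whose covariance is unchanged by that update. The move and its reverse therefore have the same density. Appendix A.2 alternates these moves and passes to the limit.

**Proposition 2 (Endpoint matching).** *The laws of $\omega_T$ under $\mathbb Q_x$, $x\in\mathbb R^d$, all have the same null sets.*

Appendix A.3 constructs a path $Y_t=X_t+(T-t)Z_t$ that starts at any chosen point and solves (4) up to a continuous drift. It ends at $X_T$ by construction.

### 3.3 RESTORING THE DRIFT

Let $\mathbb P_x$ be the law of (1) on $[0,T]$ started at $x$. Put $\psi=\sqrt\pi$ and $V=\operatorname{tr}(M\nabla^2\psi)/\psi$, a continuous function. Girsanov's theorem gives

$$\mathbb P_x(d\omega)=\frac{\psi(\omega_T)}{\psi(\omega_0)}\,e^{-\int_0^TV(\omega_t)dt}\;\mathbb Q_x(d\omega). \tag{5}$$

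Integrating against $\pi(x)\,dx=\psi(x)^2dx$ yields the law of the diffusion started from $\pi$:

$$\mathbb P_\pi(d\omega)=\psi(\omega_0)\,\psi(\omega_T)\,e^{-\int_0^TV(\omega_t)dt}\;\mathbb Q(d\omega). \tag{6}$$

Time reversal preserves both the weight and $\mathbb Q$, so the diffusion is reversible. The weight in (5) is positive, so Proposition 2 also holds for $\mathbb P_x$, and this excludes a second invariant law. Appendix A.4 gives the details.

## 4 Comparison with Existing Proofs

Table 1: **What each conclusion rests on.**

| Conclusion | Source proof | This proof |
|---|---|---|
| Reversibility and invariance | Passage from a symmetric generator to a symmetric semigroup (invoked) | Evenness of Gaussians, one error recursion, and Girsanov |
| Uniqueness | Existence and positivity of transition densities (invoked) | One Lipschitz equation and Girsanov |
| $\operatorname{div}M=0$ and (2) | Direct calculation | The same calculation |

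On the page, our appendix is comparable in length to the source proof. The saving is that ours is complete: the two invoked results, and the analytic theory behind them, are no longer needed. We use no generator domains, Dirichlet forms, or elliptic or parabolic regularity. The general theories in Section 2 cover more mobilities, since Proposition 1 depends on the block form (3).

## 5 Conclusion

The opposite-factor structure that cancels the divergence of the mobility also makes the noise reversible, one block update at a time. Together with a change of measure and a rescaled coupling, this proves the full posterior-preservation theorem for a $C^2$ risk, with no growth condition on its derivatives.

## A Appendix

### A.1 Preliminaries

Besides Itô's formula and isometry, we use two textbook results.

- **Lipschitz equations** (Krylov, 1980, §2.5). Let $\Sigma_t(z)$ be progressively measurable and Lipschitz in $z$ with one deterministic constant, and let $\Sigma_t(0)$ be bounded. From any starting point, $dZ_t=\Sigma_t(Z_t)\,dW_t$ has a continuous solution on $[0,T]$, pathwise unique up to any stopping time.
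- **Girsanov's theorem** (Karatzas & Shreve, 1991, §3.5). Let $u$ be bounded and progressively measurable, and put
$$N_t=\exp\Big(-\int_0^tu_s\cdot dW_s-\tfrac12\int_0^t|u_s|^2ds\Big).$$
Then $N_T$ is a probability density under which $W+\int_0^\cdot u_s\,ds$ is a Brownian motion on $[0,T]$.

**The coefficient $S$.** The bounds $\varepsilon\le f\le\varepsilon+c$ show that $S$ and $S^{-1}$ are bounded. Since $f$ is rational, $M$ is smooth. The function $g(s)=f(s^2)^{1/2}$ has derivative $c^2s/((c+s^2)^2g(s))$, which is bounded in absolute value by some $\kappa$. For symmetric matrices $H,H'$ with orthonormal eigenvectors $v_i,v_j'$ and eigenvalues $s_i,s_j'$,

$$|v_i^\top(g(H)-g(H'))v_j'|=|g(s_i)-g(s_j')|\,|v_i^\top v_j'|\le\kappa\,|v_i^\top(H-H')v_j'|.$$

Summing squares gives the known bound $\|g(H)-g(H')\|_F\le\kappa\|H-H'\|_F$ (Kittaneh, 1985). For $H=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$, the lower right block of $g(H)$ is $f(B^\top B)^{1/2}$. The same applies with $A^\top$ in place of $B$, so $S$ is Lipschitz.

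The next lemma is the usual localization of Girsanov's theorem.

**Lemma 1 (Removing a drift).** *Let $dY_t=S(Y_t)(dW_t+u_t\,dt)$ on $[0,T]$, with $Y_0=y$ and $u$ continuous and adapted. Then $\operatorname{Law}(Y)\ll\mathbb Q_y$. If $u_t=u(Y_t)$ for a continuous function $u$, then $\mathbb Q_y(\Gamma)=\mathbb E[N_T;\,Y\in\Gamma]$ for every Borel set of paths $\Gamma$.*

*Proof.* Let $\tau_k$ be the first $t\le T$ with $|u_t|\ge k$, or $\infty$ if there is none. Under the probability $\widetilde P$ with density $N_{T\wedge\tau_k}$, the process $W+\int_0^{\cdot\wedge\tau_k}u_s\,ds$ is Brownian. The solution $\widetilde X$ of (4) that it drives from $y$ agrees with $Y$ up to $\tau_k$. Hence

$$\mathbb E[N_T;\,Y\in\Gamma,\ \tau_k=\infty]=\widetilde P(\widetilde X\in\Gamma,\ \tau_k=\infty)\le\mathbb Q_y(\Gamma).$$

By continuity of $u$, the events $\{\tau_k=\infty\}$ increase to an event of probability one. Since $N_T>0$, the first claim follows. In the second case, the middle term equals $\mathbb Q_y(\Gamma\cap\{\max_t|u(\omega_t)|<k\})$, which increases to $\mathbb Q_y(\Gamma)$. ∎

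### A.2 Proof of Proposition 1

**Reversal exchanges the order.** Let $h=T/K$, and let $\Delta_k=(\Delta_{1,k},\Delta_{2,k})$ be the increment of $W$ over $[kh,(k+1)h]$. Define a chain $\xi_k=(a_k,b_k)$ by $\xi_0=x$ and

$$a_{k+1}=a_k+S_1(b_k)\Delta_{1,k},\qquad b_{k+1}=b_k+S_2(a_{k+1})\Delta_{2,k}.$$

Let $\xi'$ be the analogous chain that updates $b$ first. Write $\gamma_1(\cdot\,;b)$ and $\gamma_2(\cdot\,;a)$ for the centered Gaussian densities with covariances $hS_1(b)^2$ and $hS_2(a)^2$. They are even, so

$$\gamma_1(a'-a;b)\,\gamma_2(b'-b;a')=\gamma_2(b-b';a')\,\gamma_1(a-a';b).$$

The left side is the density of a $\xi$-step from $(a,b)$ to $(a',b')$. The right side is the density of a $\xi'$-step back. Multiplying along a path and integrating over all its points gives, for measurable $F\ge0$,

$$\int\mathbb E_xF(\xi_0,\dots,\xi_K)\,dx=\int\mathbb E_xF(\xi_K',\dots,\xi_0')\,dx. \tag{7}$$

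**Both orders have the same limit.** Put $D_k=\xi_k-X_{kh}$ and $e_k=\mathbb E|D_k|^2$. Then

$$\begin{aligned}D_{k+1}-D_k={}&[S(\xi_k)-S(X_{kh})]\Delta_k+\big(0,\,[S_2(a_{k+1})-S_2(a_k)]\Delta_{2,k}\big)\\&-\int_{kh}^{(k+1)h}[S(X_s)-S(X_{kh})]\,dW_s.\end{aligned}$$

Each term is centered given the past at time $kh$. For the second term, this holds because $\Delta_{2,k}$ is independent of that past together with $\Delta_{1,k}$. Since $S$ is bounded, $a_{k+1}-a_k$ and $X_s-X_{kh}$ have second moments $O(h)$. Since $S$ is Lipschitz, the three terms then have second moments $O(he_k)$, $O(h^2)$ and $O(h^2)$. Thus, with $C$ depending only on $S$ and $d$,

$$e_{k+1}\le(1+Ch)e_k+Ch^2,\qquad e_0=0.$$

It follows that $e_k\le he^{CT}$ for $k\le K$. Exchanging the blocks gives the same bound for $\xi'$.

**Passing to the limit.** Fix $p$, and let $K\to\infty$ through multiples of $p$. In (7), take $F$ to be a fixed continuous, compactly supported function of the positions at times $0,T/p,\dots,T$. Both integrands are bounded and vanish outside a fixed compact set, because $x$ is one of those positions. By dominated convergence, $\mathbb Q$ and its reversal have the same marginals on every such grid. The cylinder sets over these grids form an algebra that generates the Borel sets. It contains the exhausting sets $\{|\omega_0|\le k\}$, which have finite measure, so the two measures coincide. ∎

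### A.3 Proof of Proposition 2

Fix $x,y$, and let $X$ solve (4) from $x$. Consider

$$dZ_t=\frac{S\big(X_t+(T-t)Z_t\big)-S(X_t)}{T-t}\,dW_t,\qquad Z_0=\frac{y-x}{T},$$

with the coefficient set to zero at $t=T$. This coefficient vanishes at $Z_t=0$. Its Lipschitz constant in $Z_t$ is at most that of $S$, because the factors $T-t$ cancel. Hence $Z$ exists and is continuous on the closed interval $[0,T]$.

Put $Y_t=X_t+(T-t)Z_t$. Then $Y_0=y$ and $Y_T=X_T$, and the product rule gives

$$dY_t=S(Y_t)\,dW_t-Z_t\,dt.$$

Lemma 1 with $u_t=-S(Y_t)^{-1}Z_t$ gives $\operatorname{Law}(Y)\ll\mathbb Q_y$. Therefore $\mathbb Q_y(\omega_T\in E)=0$ implies $\mathbb Q_x(\omega_T\in E)=\Pr(Y_T\in E)=0$. The points $x,y$ were arbitrary. ∎

### A.4 Proof of Theorem 1

**Reversibility and invariance.** Set $u=S\nabla\log\psi$. Then $Su=-M\nabla U$, so (1) reads $d\theta_t=S(\theta_t)(dW_t+u(\theta_t)\,dt)$. Nonexplosion allows us to apply Lemma 1 on $[0,T]$. Since $\psi\in C^2$ and $V=\operatorname{tr}(M\nabla^2\log\psi)+\frac12|u|^2$, Itô's formula gives

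$$d\log\psi(\theta_t)=u\cdot dW_t+\tfrac12|u|^2dt+V\,dt=-d\log N_t+V(\theta_t)\,dt.$$

Thus $1/N_T$ is the weight in (5) evaluated along $\theta$, and Lemma 1 proves (5) and (6). By (6) and Proposition 1, $\mathbb P_\pi$ is invariant under time reversal for every $T$. In particular, if $\theta_0\sim\pi$, then $\theta_T\sim\pi$.

**Uniqueness.** Suppose that $\mu\ne\pi$ is an invariant probability measure, and take the Jordan decomposition $\mu-\pi=\nu^+-\nu^-$. Both parts are nonzero because they have equal mass. Choose a Borel set $E$ that carries $\nu^+$ and is null for $\nu^-$, and put $w(x)=\mathbb P_x(\omega_T\in E)$. Invariance gives

$$\nu^+(\mathbb R^d)=(\mu-\pi)(E)=\int w\,d\nu^+-\int w\,d\nu^-.$$

Since $0\le w\le1$, this forces $w=1$ almost everywhere for $\nu^+$ and $w=0$ almost everywhere for $\nu^-$. Hence $w(x)=1$ and $w(y)=0$ for some $x,y$. This contradicts Proposition 2, because $\mathbb P_z$ and $\mathbb Q_z$ are equivalent for every $z$ by (5).

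**Divergence and dissipation.** This last calculation is standard and follows the source paper. By (3), $M_{ij}$ never depends on $\theta_j$, so $(\operatorname{div}M)_i=\sum_j\partial_jM_{ij}=0$. For $\varphi\in C_c^\infty$, the drift of $\varphi(\theta_t)$ is therefore

$$\operatorname{tr}(M\nabla^2\varphi)-M\nabla U\cdot\nabla\varphi=\pi^{-1}\nabla\cdot(\pi M\nabla\varphi).$$

For a regular density, put $J_t=\pi M\nabla(q_t/\pi)=q_tM\nabla\log(q_t/\pi)$. Taking expectations and integrating by parts twice gives

$$\frac d{dt}\int\varphi\,q_t=\int\frac{q_t}{\pi}\,\nabla\cdot(\pi M\nabla\varphi)=\int\varphi\,\nabla\cdot J_t.$$

Hence $\partial_tq_t=\nabla\cdot J_t$, which is the first identity in (2). It follows that

$$\partial_t\big(q_t\log(q_t/\pi)\big)=\nabla\cdot\big((1+\log(q_t/\pi))J_t\big)-q_t\|\nabla\log(q_t/\pi)\|_M^2.$$

Integrate against spatial cutoffs increasing to one. By regularity, the divergence term contributes nothing in the limit, and the left side gives $\frac d{dt}\mathrm{KL}(q_t\|\pi)$. This is the second identity in (2). ∎
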